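# Minimizing symmetric submodular functions with an inexact oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a symmetric submodular function on $n$ elements can be minimized over the nonempty proper subsets to within $O(\epsilon\log^2 n)$, in randomized polynomial time, from an oracle whose values carry arbitrary errors of size at most $\epsilon$. Nothing is assumed about the range of the function or the size of its minimum. Narasimhan and Bilmes ([13]) met this problem when searching for conditional independencies with estimated entropies, and obtained an error of $O(\epsilon n)$ from Queyranne's algorithm. Our algorithm uses Shapley vectors, which oracle errors perturb only by a constant in Euclidean norm, to break the ground set into pieces that a minimum cut hardly touches, and then contracts within the pieces. We also show that randomness is necessary. Deterministic algorithms can achieve $O(\epsilon\sqrt n\log n)$, but with polynomially many queries their error is $\Omega(\epsilon n^{1/3}/\log^{5/3}n)$.

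## 1 Introduction and Previous work

Given $n$ random variables and a candidate separator, we would like to divide the remaining variables into two groups that are as nearly conditionally independent as possible. The mutual information between a group and its complement is a symmetric submodular function, so with exact entropies this problem is solved by Queyranne's algorithm ([17]). Entropies are seldom known exactly, and estimates of them need not be submodular. Narasimhan and Bilmes ([13], Lemma 4 and Corollary 5) showed that if every value is wrong by at most $\epsilon$, then Queyranne's algorithm returns a partition within $O(\epsilon n)$ of the best. Their algorithm for learning graphical models of bounded tree-width is built on this bound. The same minimization problem appears in clustering ([14]) and, again with an approximate oracle, in decomposing a function into additive parts ([2]).

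The factor $n$ matters most when the errors are systematic. Entropies of large sets cannot in general be estimated from few samples, which is why the algorithm of [3] looks only at small sets. The error of a biased estimator or of a fitted model does not shrink when a query is repeated. If the mutual informations are of order one, a guarantee of $O(\epsilon n)$ says nothing until $\epsilon$ is below $1/n$. Exhaustive search, on the other hand, loses only $2\epsilon$. How much must an efficient algorithm lose?

We know of no earlier bound that is sublinear in $n$. Minimization of general submodular functions from approximate values was studied in [1] and [5], and the better of those guarantees is again $O(\epsilon n)$. Recent algorithms for the symmetric problem use exact values ([9]) or exact comparisons ([6]). There is also a reason to expect a polynomial loss. If the cut is required to separate two given elements, then an error of $\Omega(\epsilon\sqrt{n/\log n})$ is unavoidable, even for graphs (Section 5).

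We show that the unconstrained symmetric problem can nevertheless be solved with error $O(\epsilon\log^2 n)$ (Theorem 12), and that deterministic algorithms must lose a polynomial factor (Theorem 15). The algorithm has two parts. The first is a test that either finds a sparse cut or certifies expansion, and that tolerates errors because it averages over many orderings. The second makes the guarantee purely additive. It measures all losses against the cost of moving one element across the minimum cut, which may be far smaller than the value of that cut.

Several of the tools are borrowed. Adding random signs to a submodular function in order to expose a sparse cut is an idea of Svitkina and Fleischer ([20]), who work with exact values. Averages of greedy vectors are the values of Shapley and Owen ([19, 15]). The charging argument for recursive splitting is the usual one for expander decompositions ([10]). Decomposing, trimming and contracting is a known route to minimum cuts in simple graphs ([12, 18]), and allowing a constant number of bad choices in each round of contraction goes back to Karger ([11]). The digraph in Lemma 11 is an approximate form of the one in [16].

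## 2 Preliminaries and Notation

A function $g:2^U\to\mathbb R$ is *submodular* if $g(X\cup Y)+g(X\cap Y)\le g(X)+g(Y)$ for all $X,Y$, and *symmetric* if $g(X)=g(U\setminus X)$. A *cut* is a nonempty proper subset of $U$. An *$\epsilon$-oracle* for $g$ is any function $\tilde g$ with $|\tilde g(X)-g(X)|\le\epsilon$ for all $X$. It may depend on $g$ and on the algorithm, but not on the algorithm's random bits. The algorithm is given $\epsilon$. Polynomial time means polynomial in $n$ and in the encoding length of $\epsilon$ and of the oracle's answers.

Symmetric submodular functions will be normalized by $g(\emptyset)=0$, which makes them nonnegative. Subtracting $\tilde g(\emptyset)$ achieves this and at most doubles the error. Submodularity for $X$ and $U\setminus Y$ gives *posimodularity*:
$$g(X\setminus Y)+g(Y\setminus X)\le g(X)+g(Y).$$

We write $X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$, and $y(X)=\sum_{v\in X}y_v$ for a vector $y$. For disjoint $A,B,Z$ let
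$$I_g(A;B|Z)=g(A\cup Z)+g(B\cup Z)-g(Z)-g(A\cup B\cup Z),$$
with $Z$ omitted when empty. This is nonnegative and satisfies the chain rule $I_g(A;B\cup C|Z)=I_g(A;C|Z)+I_g(A;B|Z\cup C)$. Hence it is monotone in $A$ and in $B$. Also $I_g(S;U\setminus S)=2g(S)$.

**Lemma 1.** *Let $g$ be symmetric and submodular.*

1. *If $A\subseteq S$ and $B\cap S=\emptyset$, then $I_g(A;B|Z)\le 2g(S)$.*
2. *If $A,B,C$ are disjoint, then $I_g(A;B)+I_g(A;C)\le 2g(A)$.*
3. *If $W,Z$ are disjoint, then $X\mapsto I_g(X;W\setminus X|Z)$ is symmetric and submodular on $W$.*

*Proof.* By the chain rule, $I_g(A;B|Z)\le I_g(A\cup(Z\cap S);B\cup(Z\setminus S))\le I_g(S;U\setminus S)$. The second claim is posimodularity for $A\cup B$ and $A\cup C$. The function in the third claim is symmetric, and is a sum of two submodular functions and a constant. □

An ordering $v_1,v_2,\dots$ of $U$ has *prefixes* $R_i=\{v_1,\dots,v_i\}$, $0\le i\le |U|$, and *greedy vector* $y_{v_i}=g(R_i)-g(R_{i-1})$. If $g$ is submodular, then $y(S)\le g(S)-g(\emptyset)$ for every $S$ ([4]). If $g$ is also symmetric, then adding or removing $v$ changes $g$ by at most $g(v)$, and so $|y_v|\le g(v)$.

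To *contract* a set is to treat it as a single element. This preserves symmetry, submodularity and the error of the oracle.

Throughout, $f$ is the function to be minimized, $n$ is the size of its original ground set, and $\ell=\lceil\log_2n\rceil$. We scale $f$ so that $\tilde f$ is a 1-oracle. We assume that $n$ exceeds a large absolute constant, since otherwise we can examine every cut. We fix
$$\kappa=10^{-5},\qquad K=12/\kappa,\qquad L=2\ell/\kappa,\qquad \theta_0=C_0\ell^2,$$
where $C_0$ is a sufficiently large absolute constant.

## 3 Submodularity and Expansion

We use the following property of the central-cut ellipsoid method ([7], Chapter 3). The method proposes points $z_t\in[0,1]^U$ and receives rational vectors $y_t$, which may be chosen arbitrarily. Given $M\ge1$, after a number of steps polynomial in $|U|$ and $\log M$, either some $y_t$ is zero or the set
$$\{z\in[0,1]^U:\langle y_t,z-z_t\rangle\le0\text{ for all }t\}$$
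has volume less than $M^{-|U|}$. Each step takes polynomial time.

**Lemma 2.** *If $\|y_t\|_1\le M$ for all $t$, then for every $S\subseteq U$ there is a $t$ with $\langle y_t,z_t\rangle\le y_t(S)+1$.*

*Proof.* Otherwise no $y_t$ is zero, and the set above contains $1_S+(u-1_S)/M$ for every $u\in[0,1]^U$. These points have volume $M^{-|U|}$. □

This gives a form of the linear error bound of [5], in which the error depends only on the size of the competing set.

**Lemma 3.** *Given an $\eta$-oracle for a submodular function $F$, we can find in deterministic polynomial time a set $X$ such that $F(X)\le F(S)+2\eta(|S|+1)+1$ for every $S$.*

*Proof.* Order the elements by decreasing value of $z_t$, and let $y_t$ be the greedy vector of $\tilde F$. Let $X$ minimize $\tilde F$ among all prefixes seen. Since $z_t$ is a convex combination of the indicator vectors of its prefixes, $\tilde F(X)\le\tilde F(\emptyset)+\langle y_t,z_t\rangle$ for every $t$. Also $y_t(S)\le F(S)-F(\emptyset)+2\eta|S|$. Now apply Lemma 2. □

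We will apply Lemma 3 to the sets that contain one given set and avoid another. In that case $|S|$ counts only the elements of $S$ that are not forced.

The greedy vectors of $F$ and $\tilde F$ may differ by $2\eta$ in every coordinate. After averaging over all orderings the difference is much smaller.

**Lemma 4.** *Let $e:2^B\to[-\eta,\eta]$ be any function, and let $x$ be its Shapley vector, that is, the mean of its greedy vectors over all orderings of $B$. Then $\|x\|_2\le7\eta$.*

*Proof.* Let $b=|B|$, and let $R_j$ be the prefix of size $j$ in a random ordering. Given $R_j$, its last element is uniform in $R_j$, and the next element is uniform in $B\setminus R_j$. Therefore
$$x_v=\frac{e(B)-e(\emptyset)}b+\sum_{j=1}^{b-1}\frac b{j(b-j)}\,\mathbb E\Big[e(R_j)\Big(1_{v\in R_j}-\frac jb\Big)\Big].$$
The largest eigenvalue of the covariance matrix of $1_{R_j}$ is $j(b-j)/(b(b-1))$. Taking the inner product with a unit vector and applying Cauchy–Schwarz, we see that the $j$th term has norm at most $\eta\sqrt2/\sqrt{j(b-j)}$. The first term has norm at most $2\eta$. By convexity, $\sum_j(j(b-j))^{-1/2}\le\int_0^b(u(b-u))^{-1/2}du=\pi$. So $\|x\|_2\le(2+\sqrt2\pi)\eta\le 7\eta$. □

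Using such averages in place of greedy vectors gives a test for expansion.

**Lemma 5.** *There are an absolute constant $C_1$ and a randomized polynomial time algorithm TEST with the following behavior. Its input is a 6-oracle for a symmetric submodular function $g$ on $U$, where $2\le|U|\le n$, numbers $\varphi\in[1/n,1/4]$ and $\rho$ with $\varphi^{3/2}\rho\ge C_1$, and weights with $\max(\rho,g(v))\le w_v\le n^5$. It does one of two things.*

1. *It returns a cut $X$ with $g(X)\le\varphi\min(w(X),w(U\setminus X))$.*
2. *It declares $g$ expanding, meaning that $g(S)\ge\varphi\rho\sqrt{|S|}/100$ whenever $|S|\le|U|/2$.*

*The probability of a false declaration is at most $4^{-n}$. If $\varphi\rho\ge C_1\sqrt n$, then TEST can be made deterministic.*

Appendix A contains the proof. TEST is our only use of randomness. Until Theorem 12 we assume that it makes no false declaration.

The cut returned by TEST is sparse relative to the weights, and we need a cut that is sparse relative to cardinality. When the two notions disagree, there is something to contract.

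**Proposition 6.** *Let $g$ be symmetric and submodular on $U$, with $2\le|U|\le n$ and a 4-oracle, and let $\theta_0\le\theta\le2n^3$. In polynomial time we can find one of the following.*

1. *A cut $X$ with $g(X)\le(\theta/L)\min(|X|,|U\setminus X|)$.*
2. *A partition of $U$ into clumps such that every cut $S$ with $g(S)\le3\theta$ is a union of clumps, and either $S$ or $U\setminus S$ consists of at most $(600L)^2$ clumps.*

*Proof.* Let $\rho=3200\ell\theta$, $\varphi=\theta/(2L\rho)$ and $\varphi'=1/(8\ell)$. Then $\varphi\le\varphi'$ and $\varphi^{3/2}\rho=\Omega(\theta/\ell^2)$. So for large $C_0$ we may run TEST with $\rho$ and either $\varphi$ or $\varphi'$.

Start with singleton clumps, and regard each clump as contracted. In each round we either stop, or merge clumps that no cut of value at most $3\theta$ separates. If only one clump remains, the second conclusion holds vacuously. Give the clump $v$ the weight $w_v=\max(\rho,\tilde g(v)+4)$, so that $g(v)\le w_v\le g(v)+\rho$.

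Suppose that some $w_v$ exceeds $n^5$. List the other clumps as $u_1,u_2,\dots$. The terms $I_g(v;u_i|u_1,\dots,u_{i-1})$ sum to $2g(v)\ge n^5$. The term with the largest estimate is therefore at least $n^4-8>6\theta$. By Lemma 1(1) we may merge $v$ with that $u_i$.

Otherwise run TEST with $\varphi$. If it declares $g$ expanding, then a cut of value at most $3\theta$ with $k$ clumps on its smaller side satisfies $3\theta\ge\theta\sqrt k/(200L)$. This is the second conclusion.

If TEST returns a cut, let $X$ be a side that holds at most half of the original elements of $U$, and let $j$ be its number of clumps. If $w(X)\le2\rho j$, then $g(X)\le2\varphi\rho j=\theta j/L$, and the first conclusion holds. If $w(X)>2\rho j$, then
$$\sum_{v\in X}g(v)-g(X)\ \ge\ w(X)-\rho j-\varphi w(X)\ >\ w(X)/4. \tag{1}$$
In this case split $X$ recursively. For each part $Y$ with at least two clumps, run TEST with $\varphi'$ on $g_Y(Z)=\frac12I_g(Z;Y\setminus Z)$, and split $Y$ if a cut is returned. The function $g_Y$ has a 6-oracle, and $g_Y(v)\le g(v)$, so the same weights are valid.

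Each split has $I_g(Z;Y\setminus Z)\le2\varphi'w(Z)$, where $Z$ is the side with fewer clumps. A clump lies on that side at most $\ell$ times, so these quantities total at most $2\varphi'\ell w(X)=w(X)/4$. If $X$ were split all the way into single clumps, their total would equal the left side of (1). Hence some $g_Y$ is declared expanding. Every $S$ that separates two clumps of this $Y$ has $g(S)\ge g_Y(S\cap Y)\ge\varphi'\rho/100=4\theta$, and we merge $Y$ into one clump. □

## 4 Partitions and Contractions

Our aim is to find linearly many disjoint pairs, of which a minimum cut separates only a constant number. We first describe one round of this process.

Let $V$ be the current, possibly contracted, ground set of $f$. Its size is $m$, where $m_0\le m\le n$ and $m_0$ is a large absolute constant. Fix a minimum cut $S$, and let $\lambda=f(S)$. We write $I$ for $I_f$, and $\tilde I$ for the estimate of $I$ computed from $\tilde f$. Define
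$$h(X)=f(X)-\lambda,\qquad \mu(v)=h(S\,\triangle\,\{v\}).$$
Thus $h\ge0$ on cuts, and $\mu(v)$ is the cost of moving $v$ to the other side of $S$.

For now, suppose that the algorithm is given elements $s\in S$ and $t\notin S$, a number $\hat\lambda$ with $|\hat\lambda-\lambda|\le1$, and a number $\theta\in[\theta_0,2n^3]$ with two properties.

- **(S1)** There are distinct elements $r_1,r_2$ on the same side of $S$ with $\mu(r_1),\mu(r_2)\le\theta$.
- **(S2)** Each side of $S$ has at most one element with $\mu(v)\le\theta/2$.

The algorithm does not know $r_1$ and $r_2$. Posimodularity for $S\triangle\{r_1\}$ and $S\triangle\{r_2\}$ gives
$$h(r_1)+h(r_2)\le\mu(r_1)+\mu(r_2)\le2\theta. \tag{2}$$
Let $T$ be the side that contains neither element, and let $T'=V\setminus(T+r_1+r_2)$. By symmetry of $f$, for $i=1,2$,
$$I(T;T'|r_i)=f(T+r_1)+f(T+r_2)-f(r_1)-f(r_2)\le2\theta. \tag{3}$$
So deleting one of the two elements and conditioning on the other brings the value of $S$ down to $2\theta$, however large $\lambda$ may be. This lets us use Proposition 6.

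**Lemma 7.** *For any $P\subseteq V$ we can compute in polynomial time a list of bipartitions of $P$ with the following property. If $P$ does not contain both $r_1$ and $r_2$, and has more than $K$ elements on each side of $S$, then some $\{X,Y\}$ in the list satisfies $K\le|X|\le|Y|$ and*
$$I(X;Y)\le\lambda+5\theta+\theta|X|/L.$$

*Proof.* We may assume $|P|>2K$. For each $r\in V$, let $W=P-r$ and
$$g(X)=I(X;W\setminus X|r)+\theta\cdot1[X\text{ is a cut of }W].$$
Both terms are symmetric and submodular on $W$, and $g$ has a 4-oracle. Apply Proposition 6. If it returns a cut, keep that cut. If it returns clumps, consider every ordered pair of $K$-element subsets of $W$ that meet no common clump. Apply Lemma 3 to $g$ on the unions of clumps that contain the first subset and avoid the second, and keep the result. For each bipartition $\{X,Y\}$ of $W$ that was kept, put $\{X,P\setminus X\}$ and $\{Y,P\setminus Y\}$ in the list.

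Suppose that $r_1\notin P$, the other case being the same, and consider $r=r_2$. The cut $S\cap W$ has at least $K$ elements on each side. By (3) and monotonicity, $g(S\cap W)\le3\theta$. We claim that some kept $\{X,Y\}$, with smaller side of size $x$, satisfies
$$x\ge K,\qquad I(X;Y|r)\le3\theta+\theta x/L.$$
If Proposition 6 returns a cut, then $\theta\le g(X)\le\theta x/L$, so $x\ge L\ge K$. If it returns clumps, take the first subset from the side of $S\cap W$ with few clumps, and the second from the other side. Lemma 3 gives $g(X)\le3\theta+8((600L)^2+1)+1\le4\theta$. This proves the claim.

By Lemma 1(2) and inequality (2), we may name the sides so that $I(X;r)\le f(r)\le\lambda+2\theta$. Then
$$I(X;P\setminus X)\le I(X;Y+r)=I(X;r)+I(X;Y|r)\le\lambda+5\theta+\theta x/L,$$
and both $X$ and $P\setminus X$ have at least $x$ elements. □

Algorithm 1 refines a partition, whose members we call *pieces*, by three kinds of moves. A piece to which no move applies is *stable*.

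---

Start with the single piece $U$.

**while** one of the following moves applies to a piece $P$ with $|P|\ge2$, **do** it:

- *Drop.* If $v\in P$ and $\tilde f(P)-\tilde f(P-v)\ge\theta/2-2$, replace $P$ by $\{v\}$ and $P-v$.
- *Small split.* If $\{X,Y\}$ is a bipartition of $P$ with $2\le|X|\le\min(K,|Y|)$ and $\tilde I(X;Y)\le\hat\lambda+4$, replace $P$ by $X$ and $Y$.
- *Large split.* If $\{X,Y\}$ is in the list of Lemma 7, with $K\le|X|\le|Y|$ and $\tilde I(X;Y)\le\hat\lambda+4+5\theta+\theta|X|/L$, replace $P$ by $X$ and $Y$.

**return** the pieces.

**Algorithm 1:** DECOMPOSE$(U)$, for a cut $U$ with $|U|\ge2$.

---

There are fewer than $m$ moves and $K$ is a constant, so this takes polynomial time. In a piece $P$, call the elements of the smaller of $P\cap S$ and $P\setminus S$ *strays*, breaking ties arbitrarily.

**Lemma 8.** *A family of disjoint stable pieces, none of which contains both $r_1$ and $r_2$, has at most $K+2$ strays in total.*

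*Proof.* A piece with more than $K$ strays would admit a large split, by Lemma 7.

A piece $P$ with between $2$ and $K$ strays has $I(S;P\setminus S)\ge I(P\cap S;P\setminus S)>\lambda$, since otherwise it would admit a small split. By Lemma 1(2) with $A=S$, there is at most one such piece.

Finally, suppose that $v$ is the only stray of $P$, and let $T$ be the side of $S$ that contains $P-v$. By submodularity, $f(P)-f(P-v)\ge f(T+v)-f(T)=\mu(v)$. Since $v$ cannot be dropped, $\mu(v)\le\theta/2$. By (S2) there are at most two such elements. □

We must also show that Algorithm 1 does not simply break $U$ into singletons. The argument can be carried out inside any subset $B$ of $U$, and we will need it for a subset that the algorithm does not know.

**Lemma 9.** *Let $\emptyset\ne B\subseteq U$. The output of DECOMPOSE$(U)$ has the following properties.*

1. *If $h(B)\le3\kappa\theta m$, then at most $4|U\setminus B|+m/1000$ pieces are singletons.*
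2. *If a piece $P$ meets $B$ and $|P|>|U|/2$, then $h(P\cap B)\le h(B)+\kappa\theta|U\setminus P|$.*

*Proof.* Let the *cost* of a small split be $8$, and that of a large split be $6\theta+\theta|X|/L$. In both cases $I(X;Y)-\lambda$ is at most the cost, and the cost is at most $\kappa\theta|X|$.

Each large split decreases $\sum_P\max(|P|-K,0)$ by $K$, and no move increases this sum. So there are at most $m/K$ large splits. Each element lies on the smaller side of at most $\ell$ splits. The total cost is therefore at most
$$8m+6\theta m/K+\theta m\ell/L\le2\kappa\theta m.$$

Let $\Psi$ be the sum of $h(P\cap B)$ over the current pieces that meet $B$, leaving out the dropped elements. It starts at $h(B)$. It is never negative, because every $P\cap B$ in the sum is a cut. A split in which both sides meet $B$ changes $\Psi$ by $I(X\cap B;Y\cap B)-\lambda$, which is at most its cost. Other splits do not change $\Psi$. There are three kinds of drops.

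- If $v\notin B$, then $\Psi$ is unchanged. This happens at most $|U\setminus B|$ times.
- If $P\cap B=\{v\}$, then $\Psi$ does not increase. The sets $P-v$ left by such drops are disjoint nonempty subsets of $U\setminus B$, so this also happens at most $|U\setminus B|$ times.
- Otherwise $\Psi$ decreases by $f(P\cap B)-f((P\cap B)-v)\ge f(P)-f(P-v)\ge\theta/2-4\ge\theta/4$.

If $h(B)\le3\kappa\theta m$, there are thus at most $2|U\setminus B|+20\kappa m$ drops. Only drops create singletons, and each creates at most two. This proves the first claim.

For the second, follow the pieces that contain $P$. At each move $P$ lies in the larger part. A drop does not increase the value of $h$ on the intersection with $B$, as we have just seen. A split with $P\subseteq Y$ leaves that value unchanged if $X\cap B=\emptyset$. Otherwise it increases the value by
$$I(X\cap B;Y\cap B)-f(X\cap B)\le I(X;Y)-\lambda\le\kappa\theta|X|.$$
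The sets $X$ that occur are disjoint subsets of $U\setminus P$. □

Call a family of disjoint stable pieces *spread* if at least $m/200$ elements remain after discarding its singletons and one largest piece. From a spread family we obtain two matchings (sets of disjoint pairs) as follows. Sort the pieces of size at least two by decreasing size, and deal them alternately into two classes. Each class covers at least $m/400$ elements. Within each class, pair up as many elements as possible inside each piece, which gives at least $m/1200$ pairs. One of the two classes does not cover $r_1$. By Lemma 8, $S$ separates at most $K+2$ of its pairs.

It remains to handle the case in which every decomposition has one giant piece. Lemma 8 applies to the giant piece if $r_1$ was removed beforehand, but different guesses for $r_1$ give different giants. Branching on this guess in every round would take quasi-polynomial time. Algorithm 2 instead shrinks a single set $G$ until it is acceptable for all guesses.

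---

*Whenever a family computed below is spread, stop and return its two matchings.*

1. Run DECOMPOSE$(V-r)$ for every $r\in V$.
2. Apply Lemma 3 to $f(X)+|X|$ on the sets that contain $s$ and avoid $t$. Let $G$ be the complement of the result.
3. **while** $|G|\ge0.8m$ **do**
   - Run DECOMPOSE$(G-r)$ for every $r\in V$.
   - Consider every $W$ obtained by deleting at most $K+2$ elements from a piece of one of these outputs.
   - **if** some such $W\ne G$ has $|W|\ge0.7m$ and $\tilde f(W)\le\tilde f(G)+2\kappa\theta|G\setminus W|$, **then** $G\leftarrow W$.
   - **else** stop and return a matching of $\lfloor|G|/2\rfloor$ pairs inside $G$.
4. Form the union of DECOMPOSE$(G)$ and DECOMPOSE$(V\setminus G)$.

**Algorithm 2:** Finding pairs to contract.

---

**Lemma 10.** *Run Algorithm 2 twice, the second time with $s$ and $t$ exchanged. This takes polynomial time and returns at most four matchings, each with at least $m/1200$ pairs. In one of them, $S$ separates at most $K+2$ pairs.*

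*Proof.* The set $G$ shrinks in every iteration, so the time is polynomial. If a spread family is found we are done, so suppose that none is.

By (2), $h(V-r_1)=h(r_1)\le2\theta\le3\kappa\theta m$. By Lemma 9 with $B=U=V-r_1$, the largest piece of DECOMPOSE$(V-r_1)$ has at least $0.994m-1$ elements. By Lemma 8, all but $K+2$ of them lie on one side of $S$. So the other side has at most $m/100$ elements. Our hypotheses are unchanged when $S$ is complemented and $s,t$ are exchanged. We may therefore assume that $|S|\le m/100$, and consider the run with $s\in S$.

The set $X$ found in Step 2 satisfies $f(X)+|X|\le\lambda+4|S|$. Since $f(X)\ge\lambda$, both $|X|$ and $h(X)$ are at most $m/25$. The inequalities tested in Step 3 telescope, so at all times
$$s\notin G,\qquad|G|\ge0.7m,\qquad h(G)\le m/25+2+2\kappa\theta m\le3\kappa\theta m-\theta. \tag{4}$$

If Step 4 were reached, both $G$ and $V\setminus G$ would have at least $0.2m$ elements. By (4) and Lemma 9, each decomposition would have at most $m/1000$ singletons, and their union would be spread. So the run stops in Step 3. We show that the final $G$ satisfies $|G\cap S|\le K$.

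Let $U=G-r_1$ and $B=U\setminus S$. The set $S\setminus G$ contains $s$ and so is a cut. Posimodularity gives
$$f(G\setminus S)\le f(G)+f(S)-f(S\setminus G)\le f(G).$$
If $r_1\in G\setminus S$, then submodularity gives $f(B)-f(G\setminus S)\le f((V\setminus S)-r_1)-f(V\setminus S)\le\theta$. Otherwise $B=G\setminus S$. In both cases
$$h(B)\le h(G)+\theta\le3\kappa\theta m.$$

By Lemma 9, DECOMPOSE$(U)$ has at most $0.041m$ singletons. It is not spread, so its largest piece $P$ has at least $0.75m$ elements. The strays of $P$ are the elements of $P\cap S$, and there are at most $K+2$ of them by Lemma 8. Hence $W=P\setminus S=P\cap B$ was considered in Step 3, and $|W|\ge0.7m$. The second part of Lemma 9 gives
$$\tilde f(W)\le\tilde f(G)+2+\theta+\kappa\theta|G\setminus W|.$$
Since $W$ was not accepted, either $W=G$ or $\kappa\theta|G\setminus W|<\theta+2$. In both cases $|G\cap S|\le|G\setminus W|\le2/\kappa\le K$. □

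To begin the process we need (S1) to hold with a polynomially bounded $\theta$. The next lemma arranges this on the original ground set, and uses only $s$, $t$ and $\hat\lambda$.

**Lemma 11.** *In polynomial time we can construct a digraph on $V$ such that $S$ is a union of strongly connected components, and one of the following holds.*

1. *$S$ is the set of vertices reachable from a single vertex.*
2. *There are two components $C\subseteq S$ with $h(S\setminus C)\le n^3$.*

*Proof.* Let $u\ne v$. If $u=t$ or $v=s$, draw the arc $u\to v$. Otherwise apply Lemma 3 to $f$ on the sets that contain $s,u$ and avoid $t,v$. Call the result $X_{uv}$, and draw the arc if $\tilde f(X_{uv})>\hat\lambda+2n+2$.

If $u\in S$ and $v\notin S$, then $f(X_{uv})\le\lambda+2n$. So no arc leaves $S$, and $S$ is a union of components. Whenever the arc $u\to v$ is absent, $h(X_{uv})\le2n+4\le3n$.

Call a component $C\subseteq S$ a source if no arc enters it from $S\setminus C$. If there is only one source, the first conclusion holds. Otherwise, for every source $C$,
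$$S\setminus C=S\cap\bigcap_{v\in C}\ \bigcup_{u\in S\setminus C}X_{uv}.$$
All sets on the right contain $s$ and avoid $t$. On such sets $h$ is nonnegative and submodular, so $h(X\cup Y)$ and $h(X\cap Y)$ are each at most $h(X)+h(Y)$. Therefore $h(S\setminus C)\le3n\cdot n^2/4\le n^3$. □

Applying Lemma 3 to the sets that contain $s$ and avoid $t$ locates $\lambda$ in an interval of length $2n+2$. This leaves $O(n)$ candidates for $\hat\lambda$. Algorithm 3 tries all of the remaining choices. After a contraction, $s$ and $t$ denote the elements that contain them, and a branch in which they are merged is abandoned.

---

**for** every pair $s\ne t$ and every candidate $\hat\lambda$ **do**

- Build the digraph of Lemma 11, and record every cut that is the set reachable from a vertex.
- Contract its strongly connected components, and call SEARCH with $\theta_{\max}=2n^3$.

**return** the recorded cut with the least value of $\tilde f$.

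SEARCH$(V,\theta_{\max})$:

- Record every single element of $V$. If $|V|<m_0$, record every cut and return.
- **for** every power of two $\theta\in[\theta_0,\theta_{\max}]$ and every matching given by Lemma 10 **do**
  - Divide the matching into $K+5$ parts of nearly equal size.
  - For each part, contract its pairs and call SEARCH on the result with $\theta_{\max}=\theta$.

**Algorithm 3:** Minimizing $f$.

---

**Theorem 12.** *Let $f$ be a symmetric submodular function on $n$ elements, and let $\lambda$ be its minimum over all cuts. Given an $\epsilon$-oracle for $f$, Algorithm 3 runs in polynomial time and, with probability at least $1-2^{-n}$, returns a cut $X$ with*
$$f(X)\le\lambda+O(\epsilon\log^2n).$$
*There is also a deterministic polynomial time algorithm with $f(X)\le\lambda+O(\epsilon\sqrt n\log n)$.*

*Proof.* Each recursive call shrinks the ground set by a constant factor, so the depth is $O(\ell)$. Along a branch, the values of $\theta$ form a nonincreasing sequence drawn from $O(\ell)$ numbers, and there are $2^{O(\ell)}$ such sequences. There are only $O(1)$ other choices at each level. So SEARCH is called $n^{O(1)}$ times. The time bounds for the subroutines do not depend on the guesses being right. TEST is called $n^{O(1)}$ times, so with probability at least $1-2^{-n}$ it makes no false declaration.

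Fix a minimum cut $S$, and consider correct choices of $s,t,\hat\lambda$. Suppose, for a contradiction, that every recorded cut has $h>\theta_0$. Then the second conclusion of Lemma 11 holds. So at the first call of SEARCH, the cut $S$ survives, and (S1) holds for some power of two that is at most $\theta_{\max}$. We show that any call with these two properties makes another such call.

Since $S$ is not recorded, $|V|\ge m_0$. Every element is recorded and so has $h>\theta_0$. By (2), property (S1) can hold only for $\theta>\theta_0$. Let $\theta$ be the least power of two for which it holds. Then $\theta\in[\theta_0,\theta_{\max}]$, and (S2) holds by minimality. By Lemma 10, one matching has at most $K+2$ pairs separated by $S$. At most two further pairs contain $r_1$ or $r_2$. One of the $K+5$ parts has none of these pairs. After that part is contracted, $S$ is still a minimum cut, and $r_1,r_2$ still witness (S1) for $\theta$.

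This gives an infinite branch, which is impossible. So some recorded cut has $h\le\theta_0$, and the returned cut has $h\le\theta_0+2$. Undoing the scaling gives the first claim.

For the second, take $\theta_0=C_0\ell\sqrt n$. In Proposition 6 we then have $\varphi'\rho\ge\varphi\rho=\theta/(2L)\ge C_1\sqrt n$, so the deterministic form of TEST applies. Nothing else changes. □

## 5 Entropy Estimates and Lower Bounds

Let $p$ be a distribution of $n$ variables indexed by $V$, and suppose that we have an $\epsilon$-oracle for its entropy function $A\mapsto H_p(A)$. For disjoint $W$ and $Z$, the conditional mutual information $A\mapsto I_p(A;W\setminus A|Z)$ is symmetric and submodular on $W$, and has a $4\epsilon$-oracle. Theorem 12 minimizes it to within $\Delta=O(\epsilon\log^2n)$.

The structural step in [13] is to find the components left by an $\alpha$-strong separator. The linear error bound allows this at a precision of order $\alpha/n$. We need much less.

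**Corollary 13.** *Suppose that $V\setminus Z$ is partitioned into components that are mutually independent given $Z$, and that every bipartition of a component has conditional mutual information greater than $\alpha$ given $Z$. There is an absolute constant $c>0$ such that if $\epsilon\le c\alpha/\log^2n$, then the components can be recovered exactly, in polynomial time and with high probability.*

*Proof.* Choose $c$ so that $\Delta+8\epsilon\le\alpha$. Start with $W=V\setminus Z$. Apply Theorem 12 to each current part, repeating it and keeping the best estimate to make failure unlikely (we include this in $\Delta$). Split the part along the returned cut if its estimated value is at most $\Delta+4\epsilon$. An accepted cut has true value at most $\alpha$, so by monotonicity it divides no component. A union of two or more components has a cut of value zero, and is therefore split. □

A fitted model is one source of errors that cannot be averaged away.

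**Corollary 14.** *Let $p$ and $q$ be discrete distributions with $D(p\|q)\le\epsilon$. Suppose that the marginal probabilities of $q$ can be computed in polynomial time, and that $q(x)\ge2^{-b}$ for all $x$. From $O(1+nb^2/\epsilon^2)$ samples of $p$ we can find, in polynomial time and with high probability, a bipartition of the variables whose mutual information under $p$ is within $O(\epsilon\log^2n)$ of the minimum.*

*Proof.* The variable $-\log_2q_A(X_A)$ lies in $[0,b]$. Its mean is $H_p(A)+D(p_A\|q_A)$, which is within $\epsilon$ of $H_p(A)$. By Hoeffding's inequality ([8]) and a union bound over the $2^n$ sets $A$, the sample means form a $2\epsilon$-oracle for $H_p$ with high probability. □

Theorem 12 does not extend to cuts that must separate two given terminals, by a standard hiding argument. Join each of $n$ vertices to one of two terminals, chosen at random, by an edge of weight $a$. A fixed set that separates the terminals has cut value $a\cdot\mathrm{Bin}(n,1/2)$. For a suitable $a=\Theta(\epsilon/\sqrt{n\log n})$, this is within $\epsilon$ of $an/2$ except with probability $n^{-c-1}$, for any fixed $c$. The values of the other sets do not depend on the random choices. An oracle that answers $an/2$ on separating sets whenever it may do so therefore reveals nothing, with high probability, in $n^c$ queries. The output then has value at least $an/2-\epsilon=\Omega(\epsilon\sqrt{n/\log n})$, while the optimum is zero.

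For deterministic algorithms, a polynomial loss occurs even without terminals.

**Theorem 15.** *Fix $c$, and let $n$ be large and even. For every deterministic algorithm that makes at most $n^c$ queries, there are a symmetric submodular function $f$ with $\lambda=0$ and an $\epsilon$-oracle for $f$ on which the algorithm returns a cut of value $\Omega(\epsilon n^{1/3}/\log^{5/3}n)$.*

The proof is in Appendix B.

## 6 Conclusions

The linear amplification of error in the analysis of Queyranne's algorithm is not inherent in the problem. With randomness, minimum information partitions can be found in polynomial time from estimates that are only a factor $O(\log^2n)$ more precise than those needed by exhaustive search. The degree of our polynomial is very large, and we have not tried to reduce it. We do not know whether the factor $\log^2n$ can be replaced by a constant, nor where between $1/3$ and $1/2$ the exponent for deterministic algorithms lies.

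## A Proof of Lemma 5

Set $\tilde g(\emptyset)=\tilde g(U)=0$. Write $\bar w(X)=\min(w(X),w(U\setminus X))$ and $\gamma(k)=\sqrt{k\min(k,\ell)}$, so that $\sqrt k\le\gamma(k)\le k$. We may assume that $\varphi\rho\ge100$.

We first need a polynomial size family $\Sigma\subseteq\{\pm1\}^U$ such that every nonempty $S$ with $|S|\le|U|/2$ has a $\sigma\in\Sigma$ with
$$\sigma(S)-\frac{|S|}{|U|}\,\sigma(U)\ \ge\ \gamma(|S|)/6. \tag{5}$$
Let $k=|S|$, and divide $S$ into $j=\min(k,\ell)$ groups, each of size at least $k/(2j)$. By the Paley–Zygmund inequality and symmetry, a sum of $i$ random signs is at least $\sqrt i/2$ with probability at least $1/16$. So with probability at least $16^{-\ell}/2$, a random $\sigma$ has $\sigma(S)\ge\gamma(k)/3$ and $\sigma(U\setminus S)\le0$. These two inequalities imply (5). Hence $O(n^5)$ random vectors serve every $S$, except with probability $8^{-n}$.

The next lemma supplies the vectors for the ellipsoid method.

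**Lemma 16.** *There is a $\nu=O(\varphi^{-1/2})$ for which the following holds. Given an ordering of $U$, we can find in polynomial time either a cut $X$ with $g(X)\le\varphi\bar w(X)$, or a vector $\tilde y$ with $\tilde y(U)=0$. In the second case, except with probability $8^{-n}$, there is a convex combination $y$ of greedy vectors of $g$ such that*

1. *$y(R)\ge\varphi\bar w(R)/2$ for every prefix $R$ of the given ordering, and*
2. *$|\tilde y(S)-y(S)|\le\nu\gamma(|S|)$ for every $S\subseteq U$.*

*Proof.* If a prefix $R\neq\emptyset,U$ has $\tilde g(R)+6\le\varphi\bar w(R)$, return it. Otherwise every such prefix has $g(R)\ge\varphi\bar w(R)-12\ge\frac34\varphi\bar w(R)$.

Group these prefixes according to whether $w(R)\le w(U)/2$, and according to the value of $\lfloor\log_{1+\varphi/8}\bar w(R)\rfloor$. Mark one prefix in each group, and mark $\emptyset$ and $U$. Every prefix $R$ then has a marked prefix $R'$ with $w(R\triangle R')\le\varphi\bar w(R)/8$. Since $1\le\bar w(R)\le n^6$, the marked prefixes divide the ordering into $N=O(\ell/\varphi)$ blocks.

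Shuffle each block uniformly, keeping the blocks in order. Let $y$ be the expected greedy vector of $g$ for the shuffled ordering. Then $y(R')=g(R')$ for every marked $R'$, and $|y_v|\le w_v$. So
$$y(R)\ge g(R')-w(R\triangle R')\ge g(R)-2w(R\triangle R')\ge\varphi\bar w(R)/2.$$

Let $y'$ be the expected greedy vector of $\tilde g$. On the block that follows the marked prefix $R'$, the vector $y'-y$ is the Shapley vector of $X\mapsto(\tilde g-g)(R'\cup X)$. By Lemma 4, $\|y'-y\|_2\le42\sqrt N$. Also $\|y'-y\|_\infty\le12$.

Let $\tilde y$ be the average of the greedy vectors of $\tilde g$ over polynomially many independent shuffles. Their entries are at most $n^5+12$ in absolute value. By Hoeffding's inequality, $\|\tilde y-y'\|_2\le1$ except with probability $8^{-n}$. For $|S|=k$ we then have
$$|\tilde y(S)-y(S)|\le\min\big(13k,\ (42\sqrt N+1)\sqrt k\big)=O(\varphi^{-1/2})\,\gamma(k). \qquad\square$$

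Choose $C_1$ so that $\varphi^{3/2}\rho\ge C_1$ implies $\nu+1\le\varphi\rho/100$. For each $\sigma\in\Sigma$, TEST forms the vector
$$b_v=\frac{\varphi\rho}8\Big(\sigma_v-\frac{\sigma(U)}{|U|}\Big),$$
which has $b(U)=0$ and $|b_v|\le\varphi\rho/4$, and runs the ellipsoid method. At the point $z_t$ it orders $U$ by decreasing value of $z_t$ and applies Lemma 16. If this gives a cut, TEST returns it. Otherwise TEST supplies the vector $\tilde y_t-b$. If no run returns a cut, TEST declares $g$ expanding.

The supplied vectors have polynomially bounded norm, so there are $n^{O(1)}$ steps in all. Except with probability $4^{-n}$, property (5) and all the conclusions of Lemma 16 hold. We show that a declaration is then correct.

Consider a step $t$, with vectors $\tilde y_t$ and $y_t$ from Lemma 16. Let $R$ be a prefix of its ordering, and let $j=\min(|R|,|U\setminus R|)$. Both vectors sum to zero, so they differ by at most $\nu j$ on $R$. Hence
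$$\tilde y_t(R)\ge\varphi\rho j/2-\nu j\ge\varphi\rho j/4\ge b(R).$$
Since $z_t$ is a convex combination of indicator vectors of prefixes, $\langle\tilde y_t-b,z_t\rangle\ge0$.

Now let $1\le k=|S|\le|U|/2$, and take the run for a $\sigma$ that satisfies (5). By Lemma 2, some step has $\tilde y_t(S)\ge b(S)-1$. Therefore
$$g(S)\ \ge\ y_t(S)\ \ge\ b(S)-1-\nu\gamma(k)\ \ge\ \Big(\frac{\varphi\rho}{48}-\nu-1\Big)\gamma(k)\ \ge\ \frac{\varphi\rho}{100}\sqrt k .$$

For the deterministic version take $\gamma(k)=\sqrt k$. Let $\Sigma$ consist of the rows of a Hadamard matrix of order $2^\ell$, restricted to $|U|$ columns, together with their negatives. The columns are orthogonal, so the mean square of the left side of (5) over $\Sigma$ is $k(1-k/|U|)\ge k/2$. Thus (5) holds. In Lemma 16 omit the shuffling, and let $y$ and $\tilde y$ be the greedy vectors of $g$ and $\tilde g$ for the given ordering. Both conclusions then hold with $\nu=12\sqrt n$. The condition $\varphi\rho\ge C_1\sqrt n$ gives $\nu+1\le\varphi\rho/100$, and the rest of the argument is the same. □

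## B Proof of Theorem 15

Take $\epsilon=1$. The implied constants below depend only on $c$. Let $\beta=(n\ell)^{1/3}$, let $E$ be a sufficiently large constant multiple of $\beta^2\ell$, and let $a=\lfloor n/(2E)\rfloor$. Then $a=\Theta(n^{1/3}/\ell^{5/3})$.

Run the algorithm, answering each query by
$$f_0(A)=\frac an\,|A|\,(n-|A|).$$
Let $\mathcal Q$ consist of the queries, the output, the empty set, and all of their complements. It suffices to construct a symmetric submodular $f$ that has a cut of value zero and is within $1$ of $f_0$ on $\mathcal Q$. The function equal to $f_0$ on $\mathcal Q$ and to $f$ elsewhere is then a 1-oracle for $f$, and the output has value at least $a(n-1)/n-1$.

For a set $S$ of size $n/2$, let $d(A)=|A\cap S|-|A\setminus S|$. By Hoeffding's inequality for sampling without replacement ([8]) and a union bound, we can choose $S$ so that
$$|d(A\setminus A')|=O\big(\sqrt{\ell\,|A\setminus A'|}\big)\qquad\text{for all }A,A'\in\mathcal Q.$$
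In particular $|d(A)|=O(\sqrt{n\ell})$ on $\mathcal Q$.

Let $A,A'\in\mathcal Q$, and put $k=|A\triangle A'|$ and $k_S=|(A\triangle A')\cap S|$. Both $d(A)-d(A')$ and $d(A\triangle A')$ are $O(\sqrt{k\ell})$ in absolute value. Since $2k_S=k+d(A\triangle A')$, we get $k\le4k_S+O(\ell)$. Therefore
$$|d(A)^2-d(A')^2|=O(\ell\sqrt{nk})\le\frac{\beta k}4+O\Big(\frac{\ell^2n}\beta\Big)\le\beta k_S+O(\beta^2\ell). \tag{6}$$

So on $\mathcal Q$, the value $d(A)^2$ is nearly determined by $A\cap S$. We interpolate it smoothly. For $X\subseteq S$ let
$$\psi(X)=-\beta^2\ln\sum_{A\in\mathcal Q}\exp\Big(-\frac{d(A)^2+\beta\,|X\triangle(A\cap S)|}{\beta^2}\Big).$$
This function has three properties.

1. It is within $\beta^2\ln|\mathcal Q|$ of the minimum of $d(A)^2+\beta|X\triangle(A\cap S)|$ over $A\in\mathcal Q$. By (6), $|\psi(A\cap S)-d(A)^2|\le E$ for every $A\in\mathcal Q$. In particular $|\psi(\emptyset)|\le E$.
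2. It satisfies $\psi(S\setminus X)=\psi(X)$, because $\mathcal Q$ is closed under complements and $d(V\setminus A)=-d(A)$.
3. Its mixed second differences are at most $1$ in absolute value. Indeed, $\beta|X\triangle(A\cap S)|$ is an affine function of $1_X$ with slopes $\pm\beta$, so the formula extends $\psi$ smoothly to $[0,1]^S$. Each second derivative of the extension is $-\beta^{-2}$ times a covariance of two such slopes.

With $x=|A\cap S|$ and $y=|A\setminus S|$, define
$$f(A)=\frac an\Big(x(n-2x)+y(n-2y)+\psi(A\cap S)-\psi(\emptyset)\Big).$$
By the second property, $f$ is symmetric and $f(\emptyset)=f(S)=0$. The mixed second difference of the expression in parentheses is at most $-3$ for two elements of $S$, is $-4$ for two elements outside $S$, and is $0$ for one of each. So $f$ is submodular. Finally,
$$x(n-2x)+y(n-2y)=|A|(n-|A|)-d(A)^2,$$
so the first property gives $|f(A)-f_0(A)|\le2aE/n\le1$ on $\mathcal Q$. □
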